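\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\rv}{\mathrm{RV}_n}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assump}{Assumption}

\title{The minimax rate for curvature estimation from realized volatilities of a parabolic SPDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the curvature parameter of a stationary linear parabolic SPDE on the unit interval can be estimated from realized volatilities, computed from $n$ time increments at each of $m$ equidistant interior points. For $2\le m\le\exp(n^{1/1000})$, the minimax rate is
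\[
\max\big\{(nm)^{-1/2},\;n^{-3/4}(1+\log m/\log n)^{-3/2}\big\}.
\]
In this range, least squares estimation in the log-linear model of Bibinger and Bossert is rate-optimal if and only if $m$ grows at most polynomially in $n$. On such grids, no function of the realized volatilities improves upon the order $n^{-3/4}$, although their continuous spatial profile determines the curvature exactly. The lower bound is proved by rotating the noise which drives the field in space, combined with a hierarchy of feedback controls. An estimator based on iterated covariations attains it.
\end{abstract}

\section{Introduction}\label{sec1}
Realized volatilities are a basic tool for the calibration of stochastic partial differential equations (SPDEs) to discrete data, see \citet{BT}, \citet{Chong} and \citet{CH}. \citet{BB} observed that their logarithms asymptotically follow a linear regression model in the spatial variable. They derived an explicit least squares estimator with rate $(nm)^{-1/2}$ from $n$ time increments at $m=\OO(n^\rho)$ spatial points, $\rho<1/2$. They also reported a slower decay of the variances in simulations once $m/\sqrt n$ is no longer small. Related restrictions on $m$ appear in higher dimensions in \citet{TKU} and \citet{Bossert}. This raises the question of how far the log-linear method can be improved by adding spatial points and by making better use of the same realized volatilities. We answer it at the level of convergence rates.

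The model is the linear parabolic SPDE
\begin{equation}\label{spde}
\dd X_t(y)=\Big(\theta_2\frac{\partial^2X_t(y)}{\partial y^2}+\theta_1\frac{\partial X_t(y)}{\partial y}+\theta_0X_t(y)\Big)\dd t+\sigma\,\dd B_t(y),\qquad y\in[0,1],
\end{equation}
with $X_t(0)=X_t(1)=0$ and \emph{curvature parameter} $\kappa=\theta_1/\theta_2$. As in \citet{BB}, the Brownian motion $B$ is cylindrical in $L^2([0,1],e^{\kappa y}\dd y)$. The differential operator has the eigenvalues $-\lambda_k$, where
\[
\lambda_k=\pi^2k^2\theta_2+\gamma,\qquad \gamma=\theta_2\kappa^2/4-\theta_0 .
\]

\begin{assump}\label{a1}
The parameter $\vartheta=(\sigma^2,\theta_0,\theta_2,\kappa)$ belongs to a compact set $\Theta$ with non-empty interior on which $\sigma^2$, $\theta_2$ and $\lambda_1$ are positive. The solution of \eqref{spde} is stationary.
\end{assump}

\begin{assump}\label{a2}
For some fixed $\delta\in(0,1/2)$, the data are the realized volatilities
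\[
\rv(y_j)=\sum_{i=1}^n\big(X_{i/n}(y_j)-X_{(i-1)/n}(y_j)\big)^2,\qquad y_j=\delta+(1-2\delta)\frac{j-1}{m-1},
\]
for $j=1,\dots,m$, where $n\to\infty$ and $2\le m=m_n\le\exp(n^{1/1000})$.
\end{assump}

We prove that under these assumptions the minimax rate for $\kappa$ is
\begin{equation}\label{rate}
r_{n,m}=\max\Big\{\frac1{\sqrt{nm}},\ \frac1{n^{3/4}L^{3/2}}\Big\},\qquad L=1+\frac{\log m}{\log n}.
\end{equation}
Hence, for estimators based on realized volatilities, passing from $\sqrt n$ to $n^{100}$ spatial points gains only a constant factor. The order $n^{-3/4}$ can nevertheless be beaten, and this happens exactly when $m$ grows faster than every power of $n$.

The closest earlier lower bound is due to \citet{HT}. It concerns the joint estimation of $(\sigma^2,\theta_2)$ from the discretely observed field, and it also features the order $n^{-3/4}$. The obstruction found here is of a different kind. It persists when all other parameters are known, and it is caused by the reduction of the data to realized volatilities, see Section~\ref{sec4}. Lower bounds for other observation schemes are given by \citet{ATW} and \citet{PR}. All of these works compare Gaussian laws. For \eqref{rate}, we have to compare the joint laws of $m$ strongly dependent quadratic forms.

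Section~\ref{sec2} presents the lower bound and its consequences for the log-linear method. In Section~\ref{sec3} we construct an estimator which attains \eqref{rate}. Section~\ref{sec4} compares the rates. The proofs are collected in Section~\ref{sec5}.

\section{A lower bound for curvature estimation}\label{sec2}
We measure space in units of the correlation length of the time increments. Set $T=\sqrt n$ and $z=Ty$, $z_j=Ty_j$, and define
\[
x(z)=\Big(\frac{2\theta_2T}{\sigma^2}\Big)^{1/2}e^{\kappa y/2}\big(X_{i/n}(y)-X_{(i-1)/n}(y)\big)_{1\le i\le n},\qquad \alpha(z)=\frac{\sigma^2}{2\theta_2}e^{-\kappa y}.
\]
With the Euclidean norm $|\cdot|$, we have $\RR(z):=\sqrt n\,\rv(y)=\alpha(z)|x(z)|^2$. This gives an exact version of the log-linear model:
\begin{equation}\label{llm}
\log\RR(z_j)=\log\frac{\sigma^2}{2\theta_2}-\kappa y_j+Y_j,\qquad Y_j=\log|x(z_j)|^2 .
\end{equation}
The law of $x$ depends only on $(\theta_2,\gamma)$. Let $\Lambda$ be the $n\times n$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Its eigenvalues are
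\[
\mu_p=2-2\cos\omega_p,\qquad\omega_p=\frac{\pi p}{n+1},\qquad p=1,\dots,n.
\]
By Lemma~\ref{rep} below, $x$ can be realized as an It\^o process in the spatial variable,
\begin{equation}\label{ito}
\dd x=a\,\dd z+\Lambda^{1/2}\dd W,
\end{equation}
with an $n$-dimensional Brownian motion $W$. The errors in \eqref{llm} therefore have a rich local structure. The following example shows that it rules out any positive lower bound for continuous observation in space.

\begin{example}\label{ex1}
Fix $n\ge1$ and suppose that $\rv(y)$ is observed for all $y\in[\delta,1-\delta]$. Starting from $P_1=\RR$, we can compute the derivatives of quadratic covariations $P_{k+1}=\frac14\dd\langle P_1,P_k\rangle/\dd z$. It\^o's formula and \eqref{ito} give $P_k=\alpha^kx^\top\Lambda^{k-1}x$. Since $x(z)$ is a non-degenerate Gaussian vector, almost surely
\[
\lim_{k\to\infty}\frac{P_{k+1}(z)}{P_k(z)}=\alpha(z)\,\mu_n .
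\]
Two values of $z$ thus determine $\kappa$ without error.
\end{example}

The iteration of brackets of Brownian quadratic forms goes back at least to \citet{Yor}. Our main result shows how little of this information survives on a grid. We write $\P_\vartheta$ for the law of $(\rv(y_j))_{j\le m}$ and $\TV$ for the total variation distance.

\begin{theorem}\label{thm1}
Under Assumptions~\ref{a1} and~\ref{a2}, there are constants $C,c>0$, depending only on $\Theta$ and $\delta$, such that the following holds for all sufficiently large $n$. If $\vartheta,\vartheta'\in\Theta$ differ only in $\kappa$, or only in $\sigma^2$, then
\begin{equation}\label{tvbound}
\TV(\P_\vartheta,\P_{\vartheta'})\le C\Big(\frac{|\vartheta-\vartheta'|}{r_{n,m}}+\frac1{nm}\Big).
\end{equation}
In particular,
\begin{equation}\label{minimax}
\inf_{\hat\kappa}\sup_{\vartheta\in\Theta}\P_\vartheta\big(|\hat\kappa-\kappa|\ge c\,r_{n,m}\big)\ge\frac14,
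\end{equation}
where the infimum is over all measurable functions of $(\rv(y_j))_{j\le m}$. The same bound holds for the estimation of $\sigma^2$. Both bounds remain valid when the other three parameters are fixed at the coordinates of an interior point of $\Theta$.
\end{theorem}

The proof uses only that the points lie in $[\delta,1-\delta]$ and that $m\min_j|y_{j+1}-y_j|$ is bounded from below. It thus covers the non-equidistant designs of \citet{BB}.

The idea is to imitate a change of $\kappa$ by a perturbation of $W$ which has a small Girsanov cost. A drift alone cannot do this accurately enough, because a change of $\kappa$ also affects the local fluctuations of $\RR$. We therefore add an adapted rotation of $W$, which preserves its law. Matching $P_1$ by a rotation requires that $P_2$ is matched, and matching $P_1,\dots,P_k$ requires $P_1,\dots,P_{2k}$. We cut off this hierarchy at an order $K\asymp L$ and control the mismatches by feedback drifts. Suitably normalized, the mismatch of order $k$ is then at most the square of that of order $2k$. For $P_1$, a mismatch of at most $n^{7/4-K/2}$ remains, which $m$ observations cannot resolve.

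Integration by parts via Girsanov's theorem is due to \citet{Bismut}. Adapted rotations are familiar from analysis on path spaces, see \citet{Driver} and \citet{CM}. Controls which imitate a perturbation up to a small residual were used by \citet{HM} in ergodic theory. The new ingredient here is the hierarchy.

We next consider the least squares estimator of \citet{BB},
\begin{equation}\label{ls}
\hat\kappa^{LS}=-\sum_{j=1}^mv_j\log\rv(y_j),\qquad v_j=\frac{y_j-1/2}{\sum_{l=1}^m(y_l-1/2)^2},
\end{equation}
without their restriction on $m$.

\begin{theorem}\label{thm2}
Under Assumptions~\ref{a1} and~\ref{a2}, there are $C,c>0$ such that, for all sufficiently large $n$ and all $\vartheta\in\Theta$, the estimator \eqref{ls} is unbiased and satisfies
\[
\var_\vartheta(\hat\kappa^{LS})\le C\Big(\frac1{nm}+\frac1{n^{3/2}}\Big),\qquad \P_\vartheta\big(|\hat\kappa^{LS}-\kappa|\ge c\,n^{-3/4}\big)\ge c .
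\]
\end{theorem}

On grids of polynomial size, the slowdown of $\hat\kappa^{LS}$ is therefore shared by every method based on realized volatilities.

\section{Iterated covariations and rate-optimal estimation}\label{sec3}
To attain \eqref{rate} for large $L$, we make Example~\ref{ex1} quantitative. Since monomials are badly conditioned, we use the Chebyshev-type polynomials $\psi_k$ of degree $k$ given by
\[
\psi_k(2-2\cos\omega)=2-2\cos(k\omega).
\]
They satisfy $\psi_0=0$, $\psi_1(\mu)=\mu$, $\psi_k(0)=0$ and
\begin{equation}\label{prod}
\psi_j\psi_k=2\psi_j+2\psi_k-\psi_{j+k}-\psi_{|j-k|}.
\end{equation}
If $L<24$, we set $\hat\kappa^*=\hat\kappa^{LS}$. Otherwise, let $K$ be the largest power of two with $K\le L/12$, write $d_0=z_2-z_1$, and proceed in three steps.

\medskip\noindent\emph{Pilot estimation.} Estimate $\alpha(z_1)$ by
\begin{equation}\label{pilot}
\tilde\alpha=\frac{\sum_{j=1}^n\big(\RR(z_{j+1})-\RR(z_j)\big)^2}{4(4-\sqrt2)\,n\,d_0\,\RR(z_1)} .
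\end{equation}
Round $\log\tilde\alpha$ and $\hat\kappa^{LS}$ to the nearest multiples of $n^{-1/4}$, and call the results $\log\bar\alpha_1$ and $\bar\kappa$. Put $\bar\alpha(z)=\bar\alpha_1e^{-\bar\kappa(y-\delta)}$, $\varrho=\alpha/\bar\alpha$, and
\[
Q_k(z)=x(z)^\top\Lambda^{-1}\psi_k\big(\varrho(z)\Lambda\big)x(z).
\]
The process $Q_1=\RR/\bar\alpha$ is observed on the grid. For deterministic $\bar\alpha$, \eqref{ito} and \eqref{prod} yield
\begin{equation}\label{bracket}
\tfrac14\,\dd\langle Q_j,Q_k\rangle=\big(2Q_j+2Q_k-Q_{j+k}-Q_{|j-k|}\big)\dd z .
\end{equation}

\medskip\noindent\emph{Recovery of $Q_1,\dots,Q_K$.} Define $N_l=\lceil n^3d_l^{-1/2}\rceil$ and $d_{l+1}=N_ld_l$. The blocks of level $l$ are those intervals $[z_1+id_l,z_1+(i+1)d_l]$, $i\ge0$, which lie in $[z_1,z_m]$. On each block we construct estimates $\hat Q^l_{k,i}$, $0\le k\le2^l$, starting from $\hat Q^0_{0,i}=0$ and $\hat Q^0_{1,i}=Q_1(z_{i+1})$. For $0\le j\le 2^l$, we keep $\hat Q^{l+1}_{j,i}=\hat Q^l_{j,iN_l}$. For $k=2^l$ and $1\le j\le k$, we set
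\begin{equation}\label{rec}
\begin{split}
\hat Q^{l+1}_{k+j,i}&=2\hat Q^{l+1}_{k,i}+2\hat Q^{l+1}_{j,i}-\hat Q^{l+1}_{k-j,i}\\
&\quad-\frac1{4(N_l-3)d_l}\sum_{u=iN_l+1}^{(i+1)N_l-3}\big(\hat Q^l_{k,u+2}-\hat Q^l_{k,u-1}\big)\big(\hat Q^l_{j,u+1}-\hat Q^l_{j,u}\big).
\end{split}
\end{equation}
The sum is the autocovariance-corrected realized covariance of \citet{Zhou}. Similar corrections serve to estimate the volatility of volatility in \citet{Vetter} and \citet{CT}. We stop at level $l=\log_2K$ and denote by $\hat Q_k(z)$ the step function which equals $\hat Q^l_{k,i}$ on the $i$th block.

\medskip\noindent\emph{Estimating equation.} The polynomial
\begin{equation}\label{phi}
\phi(\mu)=\frac4{K^2}\int_0^\mu\Big(\frac{\psi_{K/2}(4-v)}{4-v}\Big)^2\dd v
\end{equation}
is an integrated Jackson kernel of degree $K-1$. It is increasing, and on $[0,4]$ it is concentrated within a distance of order $K^{-2}$ from the upper edge of the spectrum of $\Lambda$. Define coefficients $c_k(t,y)$ by
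\[
e^{t(y-1/2)}\mu\;\phi\big(e^{t(y-1/2)}\mu\big)=\sum_{k=1}^Kc_k(t,y)\psi_k(\mu).
\]
With $I=\{y:|y-1/2|\le(1-2\delta)/4\}$, our estimator is
\begin{equation}\label{est}
\hat\kappa^*=\bar\kappa+\operatorname*{arg\,min}_{|t|\le n^{-1/4}}|\hat Z(t)|,\qquad \hat Z(t)=\int_I\Big(y-\frac12\Big)\sum_{k=1}^Kc_k(t,y)\,\hat Q_k(Ty)\,\dd y,
\end{equation}
where we take the smallest minimizer.

\begin{theorem}\label{thm3}
Under Assumptions~\ref{a1} and~\ref{a2}, the estimator $\hat\kappa^*$ satisfies
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\vartheta\in\Theta}\P_\vartheta\big(|\hat\kappa^*-\kappa|>A\,r_{n,m}\big)=0 .
\]
\end{theorem}

None of the four parameters has to be known. The exponent $3/2$ has a simple interpretation. Polynomials of degree $K$ resolve a window of width $K^{-2}$ at the edge of the spectrum. This window contains about $n/K$ eigenvalues, and there are about $\sqrt n$ nearly independent spatial locations. The edge can thus be located with error $K^{-2}(n^{3/2}/K)^{-1/2}=n^{-3/4}K^{-3/2}$.

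Theorems~\ref{thm1}--\ref{thm3} immediately give the following characterization.

\begin{cor}\label{cor}
Under Assumptions~\ref{a1} and~\ref{a2}, $r_{n,m}$ is the minimax rate for estimating $\kappa$ from realized volatilities. The estimator $\hat\kappa^{LS}$ attains it if and only if $\log m/\log n$ is bounded. An estimator with error $o_\P(n^{-3/4})$, uniformly on $\Theta$, exists if and only if $\log m/\log n\to\infty$.
\end{cor}

\section{Comparison of convergence rates}\label{sec4}
The table summarizes the three regimes under Assumptions~\ref{a1} and~\ref{a2}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Spatial resolution & Least squares \eqref{ls} & Minimax rate\\
\hline
$m\le\sqrt n$ & $(nm)^{-1/2}$ & $(nm)^{-1/2}$\\
$\sqrt n\le m\le n^{A}$, $A$ fixed & $n^{-3/4}$ & $n^{-3/4}$\\
$\log m/\log n\to\infty$ & $n^{-3/4}$ & $n^{-3/4}(\log n/\log m)^{3/2}$\\
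\hline
\end{tabular}
\end{center}
If the field itself is available and $(\theta_2,\kappa)$ is known, double increments in time and space estimate $\sigma^2$ at rate $(nm)^{-1/2}$ also when $m/\sqrt n\to\infty$, see Proposition~4.1 of \citet{HT}. Theorem~\ref{thm1} thus cannot be derived from a lower bound for the full data. For this problem, it shows that storing only the realized volatilities costs at least a factor of order $(m/\sqrt n)^{1/2}$ in the second regime.

The estimator $\hat\kappa^*$ differs from least squares only for $m\ge n^{23}$. Its purpose is to show that the lower bound is sharp, and we do not propose it for applications. We have not optimized the exponent $1/1000$. We do not determine exact asymptotic constants, nor the rate for still larger $m$.

\section{Proofs of the theorems}\label{sec5}
\subsection{Preliminaries}
Positive constants $c,C$ may change from line to line and depend only on $\Theta$ and $\delta$. The same applies to the constants in $\OO$, $\OO_\P$ and $\asymp$. Unless stated otherwise, $n$ is sufficiently large. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_p$ for the norm in $L^p(\P)$, and $\preceq$ for the order of symmetric matrices. Throughout, $K\asymp L$. Since $n^L=nm$, Assumption~\ref{a2} gives
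\begin{equation}\label{Ksmall}
K\log n\le Cn^{1/1000}.
\end{equation}
Put $J=[z_-,z_+]=[\delta T/2,(1-\delta)T]$. Fix $\beta>0$ with $\theta_2\beta^2\ge2+|\gamma|$ on $\Theta$, and let
\begin{equation}\label{bridge}
\dd b=-\tilde\beta\,b\,\dd z+\dd W,\qquad b(0)=0,\qquad\tilde\beta(z)=\beta\coth\big(\beta(T-z)\big).
\end{equation}
On $J$, the function $\tilde\beta$ and its derivative are bounded. The $n$ coordinates of $b$ are independent Ornstein--Uhlenbeck bridges. With $\nu_k=\pi k/T$ and $\varphi_k(z)=\sqrt{2/T}\sin(\nu_kz)$, their covariance function is, for $z\le z'$,
\begin{equation}\label{green}
\mathcal G(z,z')=\sum_{k\ge1}\frac{\varphi_k(z)\varphi_k(z')}{\nu_k^2+\beta^2}=\frac{\sinh(\beta z)\sinh(\beta(T-z'))}{\beta\sinh(\beta T)}\le\frac{e^{-\beta|z-z'|}}{2\beta}.
\end{equation}

\begin{lemma}\label{rep}
The processes $x$ and $x(T-\cdot)$ have the same law, and the following statements hold.
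\begin{enumerate}
\item[(i)] For every $n\ge1$, $x$ has the law of $\Lambda^{1/2}b+s$, where $s$ is a centered Gaussian process with $C^1$ paths, independent of $W$. In this realization, \eqref{ito} holds with $a=s'-\tilde\beta\Lambda^{1/2}b$. For $z,z'\in J$,
\begin{gather*}
c\Lambda\preceq\cov(x(z))\preceq CI_n,\qquad\cov(a(z))\preceq C\cov(x(z)),\\
\E|x(z)-x(z')|^2+\E|a(z)-a(z')|^2\le Cn|z-z'|.
\end{gather*}
\item[(ii)] The joint covariance matrix $\Sigma$ of the values of $x$ at points of $J$ with mutual distances at least $d\le T$ has its spectrum in $[c\,d\,n^{-3},\,C(1+1/d)]$.
\item[(iii)] For $z\in J$, we have $\E|x(z)|^{-4}\le Cn^{-2}$, $\E|x(z)|^2\asymp n$, and
\[
\E\big[x(z)^\top\Lambda x(z)\big]=\big(4-\sqrt2+\OO(n^{-1/2})\big)\,\E|x(z)|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The stationary solution is $X_t(y)=e^{-\kappa y/2}\sum_ku_k(t)\sqrt2\sin(\pi ky)$. Here the $u_k$ are independent Ornstein--Uhlenbeck processes with covariances $\sigma^2e^{-\lambda_k|t-t'|}/(2\lambda_k)$, see Section~2 of \citet{HT}. Hence $x=\sum_k\varphi_k\zeta_k$ with independent $\zeta_k\sim\mathcal N(0,\Xi_k)$. The symmetry follows from $\varphi_k(T-\cdot)=\pm\varphi_k$.

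Write $l_k=\lambda_k/n=\theta_2\nu_k^2+\gamma/n\asymp\nu_k^2$ and $\mu=2-2\cos\omega$. The matrices $\Lambda$ and $\Xi_k$ are Toeplitz with symbols $\mu$ and $\theta_2\mu f_{l_k}(\omega)$, where
\[
f_l(\omega)=\frac{\sinh l}{l(\cosh l-\cos\omega)}\ge\frac{\tanh(l/2)}l\ge\frac1{l+2}.
\]
For $l\le1$, we have $f_l\asymp(l^2+\mu)^{-1}$. For $l\ge1$, we have $f_l\asymp l^{-1}$ and $f_l=l^{-1}+\OO(e^{-l})$. Inequalities between symbols carry over to the matrices. With $S_k=\Xi_k-\Lambda/(\nu_k^2+\beta^2)$, we obtain
\begin{equation}\label{symb}
S_k\succeq0,\qquad\nu_k^2S_k\preceq C\Xi_k,\qquad\Xi_k\preceq\frac{C}{\nu_k^2+\beta^2}I_n,\qquad c\,\Xi_k\preceq\Xi_{k+1}\preceq C\,\Xi_k .
\end{equation}

(i) Let $s=\sum_k\varphi_k\zeta_k'$ with independent $\zeta_k'\sim\mathcal N(0,S_k)$. By \eqref{green}, $\Lambda^{1/2}b+s$ has the law of $x$. By \eqref{symb}, the mean squared increments of $x$, $b$ and $s'$ are bounded by
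\[
\frac{Cn}T\sum_{k\ge1}\min\{\nu_k^{-2},|z-z'|^2\}\le Cn|z-z'| .
\]
In particular, $s'$ has a continuous version. Put $\bar\Xi=T^{-1}\sum_k\Xi_k$. Then \eqref{symb} gives $c\Lambda\preceq\bar\Xi\preceq CI_n$ and $\cov(x(z))+\cov(a(z))\preceq C\bar\Xi$. The last relation in \eqref{symb} and the inequality
\[
\sin^2(\pi ky)+\sin^2(\pi(k+1)y)\ge\tfrac12\sin^2(\pi y)
\]
show that $\cov(x(z))\succeq c\,\bar\Xi$ on $J$.

(ii) Let $\mathbf G$ be the matrix of values of $\mathcal G$ at the given points. By \eqref{symb}, $\mathbf G\otimes\Lambda\preceq\Sigma\preceq C\,\mathbf G\otimes I_n$. The row sums of $\mathbf G$ are at most $C(1+1/d)$. Since $(\nu_k^2+\beta^2)^{-1}\ge c\,n^{-1}\nu_k^{-2}$, the matrix $\mathbf G$ dominates $c/n$ times the covariance matrix of a Brownian bridge on $[0,T]$. The inverse of the latter is tridiagonal with entries $\OO(1/d)$. Finally, $\Lambda\succeq cn^{-2}I_n$.

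(iii) By (i), at least $n/2$ eigenvalues of $\cov(x(z))$ exceed $c$, and all are at most $C$. Comparison with a chi-squared variable gives the first two claims. For $j=1,2$, the sum of $j$ consecutive entries of $x(z)$ has variance
\[
v(j)=\frac{2\theta_2}T\sum_{k\ge1}\big(1-\cos(2\pi ky)\big)\frac{1-e^{-jl_k}}{l_k}=2\sqrt{j\theta_2/\pi}+\OO(T^{-1}).
\]
Indeed, $(1-e^{-jl_k})/l_k$ is bounded and decreasing in $k$. The cosine part is therefore $\OO(T^{-1})$ by summation by parts, and the other part is a Riemann sum for $\frac2\pi\int_0^\infty(1-e^{-j\theta_2\nu^2})\nu^{-2}\dd\nu$. It remains to note that $\E|x|^2=nv(1)$ and $\E[x^\top\Lambda x]=(n-1)(4v(1)-v(2))+2v(1)$.
\end{proof}

All our statements concern the law of the data. We may therefore take $x=\Lambda^{1/2}b+s$ from now on. We use the augmented filtration $\mathcal F_z$ generated by the whole path of $s$ and by $W$ up to $z$.

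On $[0,4]$, the polynomials $\psi_k$ satisfy
\begin{equation}\label{psib}
0\le\psi_k(\mu)\le\min\{4,k^2\mu\},\qquad\psi_k'(2-2\cos\omega)=\frac{k\sin(k\omega)}{\sin\omega},\qquad|\psi_k'|\le k^2 .
\end{equation}
The next lemma is the source of the exponent $3/2$ in the lower bound.

\begin{lemma}\label{poly}
Let $8K\le n$, $v\in\R^K$ and $\Psi=\sum_{k=1}^Kv_k\psi_k$. Then
\[
\sum_{p=1}^n\Psi(\mu_p)^2\ge n|v|^2,\qquad\sum_{p=1}^n|\Psi'(\mu_p)|\le CnK^{3/2}|v| .
\]
\end{lemma}

\begin{proof}
Orthogonality of the cosines on the points $\pi p/(n+1)$, $0\le p\le2n+1$, gives
\[
\Psi(4)^2+2\sum_{p=1}^n\Psi(\mu_p)^2=2(n+1)\Big(4\Big(\sum_kv_k\Big)^2+2|v|^2\Big).
\]
Since $\Psi(4)^2\le16K|v|^2$, the first claim follows. There are at most $Cn/K$ indices $p$ with $\sin\omega_p\le1/K$, and for these we use $|\Psi'|\le K^{5/2}|v|$. For the others, we apply the Cauchy--Schwarz inequality with
\[
\sum_{p=1}^n\Big(\sum_kkv_k\sin(k\omega_p)\Big)^2\le\frac{n+1}2K^2|v|^2,\qquad\sum_{p:\,\sin\omega_p>1/K}\frac1{\sin^2\omega_p}\le CnK.\qedhere
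\]
\end{proof}

We also need a maximal inequality. Let $\mathcal M$ be a continuous local martingale with $\dd\langle\mathcal M\rangle\le\varsigma^2\dd z$. For $\lambda,\varepsilon>0$,
\begin{equation}\label{max}
\P\Big(\sup_{z\in J}\Big|\int_{z_-}^ze^{-\lambda(z-u)}\dd\mathcal M_u\Big|\ge\varepsilon\Big)\le2(1+\lambda T)\exp\big(-c\lambda\varepsilon^2/\varsigma^2\big).
\end{equation}
To see this, cover $J$ by intervals of length at most $1/\lambda$. On an interval with right endpoint $z'$, the integral is bounded by $e\,|\int_{z_-}^ze^{-\lambda(z'-u)}\dd\mathcal M_u|$. The last integral is a martingale in $z\le z'$ with bracket at most $\varsigma^2/(2\lambda)$, so the exponential martingale inequality applies.

\subsection{Proof of Theorem~\ref{thm1}}
Let $\mathbf h\in\R^m$ be either $(-y_j)_j$ or $(1,\dots,1)$, and let $Y=(Y_j)_j$ be as in \eqref{llm}. The main task is to prove that
\begin{equation}\label{goal}
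\TV(Y+t\mathbf h,Y)\le C\min\Big\{|t|\sqrt{nm},\ |t|\,n^{3/4}L^{3/2}+\frac1{nm}\Big\},\qquad t\in\R .
\end{equation}

\medskip\noindent\emph{Step 1: Bounds from the Gaussian field.} Let $\Sigma$ be the covariance matrix of $\mathbf x=(x(z_j))_{j\le m}$, and put $D_u=\operatorname{diag}(u)\otimes I_n$ for $u\in\R^m$. Replacing $\mathbf x$ by $e^{tD_u/2}\mathbf x$ turns $Y$ into $Y+tu$. This Gaussian group family has constant Fisher information in $t$. Its score at $t=0$ is $\frac12(\mathbf x^\top\Sigma^{-1}D_u\mathbf x-\tr D_u)$, with variance at most $\frac12\|\Sigma^{-1/2}D_u\Sigma^{1/2}\|_F^2$. Hence
\begin{equation}\label{gauss}
\TV(Y+u,Y)\le\sqrt{nm}\,\|\Sigma^{-1/2}D_u\Sigma^{1/2}\| .
\end{equation}
By Lemma~\ref{rep}(ii), the condition number of $\Sigma$ is at most $Cm^2n^3$. This gives the crude bound
\begin{equation}\label{crude}
\TV(Y+u,Y)\le C(nm)^2\max_j|u_j| .
\end{equation}
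The stationary field $e^{\kappa y/2}X_t(y)$, $t\in\R$, has the squared Cameron--Martin norm
\[
\sigma^{-2}\int_\R\Big(\|\partial_tf\|_{L^2}^2+\|(\gamma-\theta_2\partial_y^2)f\|_{L^2}^2\Big)\dd t\asymp\int_\R\Big(\|\partial_tf\|_{L^2}^2+\|f\|_{H^2}^2\Big)\dd t,
\]
where $f(t,\cdot)\in H^2\cap H_0^1$. Multiplication by $y$ is bounded in this norm. The standard deviation of a linear functional of the field equals its dual norm, so $D_{\mathbf h}\Sigma D_{\mathbf h}\preceq C\Sigma$. With \eqref{gauss}, this proves the first bound in \eqref{goal}.

\medskip\noindent\emph{Step 2: Regularity of the path.} For the second bound, set $K=\lceil8L\rceil$ and
\[
V_k=\Lambda^{-1/2}\psi_k(\Lambda)x,\qquad A_k=\Lambda^{-1/2}\psi_k(\Lambda)a .
\]
By \eqref{psib}, $|V_k|\le2k|x|$. Let $V$ and $A$ be the $n\times K$ matrices with columns $V_k$ and $A_k$, $1\le k\le K$. We claim that, for some constant $C_0$, the inequalities
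\begin{equation}\label{good}
\begin{gathered}
|x|^2<C_0n,\qquad V^\top V\succ C_0^{-1}nI_K,\qquad A^\top A\prec C_0^2\,V^\top V,\\
\big|(x^\top\psi_k'(\Lambda)x)_{k\le K}\big|+\big|(a^\top\psi_k'(\Lambda)x)_{k\le K}\big|<C_0nK^{3/2}
\end{gathered}
\end{equation}
hold on all of $J$ with probability at least $1-\exp(-n^{1/3})$.

For $v$ and $\Psi$ as in Lemma~\ref{poly}, that lemma and Lemma~\ref{rep}(i) yield
\begin{gather*}
\E|Vv|^2\ge c\tr\big(\Psi(\Lambda)^2\big)\ge cn|v|^2,\qquad\E|Av|^2\le C\,\E|Vv|^2,\\
\big|\E[x^\top\Psi'(\Lambda)x]\big|+\big|\E[a^\top\Psi'(\Lambda)x]\big|\le C\sum_p|\Psi'(\mu_p)|\le CnK^{3/2}|v| .
\end{gather*}
Each of the $\OO(K^2)$ entries in \eqref{good} is a quadratic form in the Gaussian vector $(x,a)\in\R^{2n}$. Its matrix has norm $\OO(K^2)$, and the covariance matrix of $(x,a)$ is bounded. The Hanson--Wright inequality \citep{RV} bounds the probability of a deviation $u$ from the mean by $2\exp(-c\min\{u^2/(nK^4),u/K^2\})$. We use it with $u=n^{3/4}$ on a grid of mesh $n^{-4}$ in $J$.

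By the increment bound in Lemma~\ref{rep}(i), Dudley's entropy bound and Gaussian concentration, every coordinate of $(x,a)$ oscillates by at most $1/n$ between neighboring grid points, except with probability $e^{-cn}$. With the claimed probability, all entries are thus within $2n^{3/4}$ of their means throughout $J$. Since $Kn^{3/4}=o(n)$, \eqref{good} follows.

\medskip\noindent\emph{Step 3: The rotation and the feedback.} Choose $h\in C^1(J)$ with $h(z_-)=0$, $h(z_j)=\mathbf h_j$, $|h|\le1$ and $|h'|\le C$. We construct a direction $w$ in which $b$ will be perturbed. For $w\in\R^n$ and $0\le k\le2K$, define
\[
e_k=2V_k^\top w-h\,x^\top\psi_k'(\Lambda)x,\qquad G_k=\psi_k(\Lambda)w-h\,\Lambda^{1/2}\psi_k'(\Lambda)x .
\]
The derivative of $\log|x|^2$ in the direction $\Lambda^{1/2}w$ is $h+e_1/|x|^2$. Our aim is therefore to make $e_1$ very small. From \eqref{prod} and the product rule, we obtain the key identity
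\begin{equation}\label{key}
V_j^\top G_k+V_k^\top G_j=2e_j+2e_k-e_{j+k}-e_{|j-k|},\qquad1\le j,k\le K .
\end{equation}

Assume \eqref{good}, and let $G$ have the columns $G_1,\dots,G_K$. The Gram--Schmidt procedure gives $V=OR$, with $O^\top O=I_K$ and $R$ upper triangular. Let $U$ be the upper triangular matrix with
\[
U+U^\top=R^{-\top}(V^\top G+G^\top V)R^{-1},
\]
and put $H=GR^{-1}-OU$. Then $O^\top H$ is antisymmetric. Consequently,
\[
\Omega=HO^\top-OH^\top-OO^\top HO^\top
\]
is an antisymmetric $n\times n$ matrix with $\Omega O=H$, that is,
\begin{equation}\label{resid}
G-\Omega V=OUR .
\end{equation}
Next, set $M=C_0+1$ and
\begin{gather*}
\varepsilon_k=n^{7/4-K/(2k)},\qquad F_k=(h'+Mh)\,x^\top\psi_k'(\Lambda)x+2h\,a^\top\psi_k'(\Lambda)x+h\tr\big(\Lambda\psi_k'(\Lambda)\big),\\
g=V(V^\top V)^{-1}\Big(\frac12F_k-A_k^\top w-\frac{n}{2\varepsilon_k}e_k\Big)_{1\le k\le K}.
\end{gather*}
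Let $w$ solve
\begin{equation}\label{wsde}
\dd w=(g-Mw)\dd z+\Omega\,\dd W,\qquad w(z_-)=0,
\end{equation}
up to the following stopping time $\tau$. It is the first $z\in J$ at which \eqref{good} fails, or $|w|^2\ge C_1nK^3$, or $|e_k|\ge\varepsilon_k$ for some $1\le k\le K$. We put $\tau=\infty$ if there is no such $z$. The constant $C_1$ is chosen below. Both $g$ and $\Omega$ are affine in $w$. For fixed $n$, their coefficients are bounded as long as \eqref{good} holds. Hence \eqref{wsde} has a unique solution.

We record some bounds which hold before $\tau$. By \eqref{good}, $\|R^{-1}\|\le Cn^{-1/2}$ and $\|AR^{-1}\|\le C_0$. By \eqref{good} and Lemma~\ref{poly}, $|(F_k)_{k\le K}|\le CnK^{3/2}$. Since $V(V^\top V)^{-1}=OR^{-\top}$ and $|e_k|\le\varepsilon_k$ for $k\le K$, we obtain
\begin{equation}\label{gb}
|g|\le C_0|w|+C_2\sqrt{nK^3},
\end{equation}
where $C_2$ does not depend on $C_1$. We now fix $C_1=C_2^2+2$. Then $|G_k|\le CK^2\sqrt n$ by \eqref{psib}. Together with $\|U\|_F\le2\|GR^{-1}\|_F$, this gives
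\begin{equation}\label{ob}
\|\Omega\|_F\le CK^{5/2}.
\end{equation}
For the uncontrolled indices $K<j\le2K$, we have $|e_j|\le CK^{5/2}n\le n^{5/4}\le\varepsilon_j$. As $\varepsilon_j$ increases in $j$, it follows that $\max_{j\le2k}|e_j|\le\varepsilon_{2k}$ for all $k\le K$.

Because $R$ is upper triangular, the leading $k\times k$ block of $U$ is determined by the leading blocks of $R$ and of $V^\top G+G^\top V$. By \eqref{key}, its norm is at most $CK\varepsilon_{2k}/n$. The $k$th column of $R$ has only its first $k$ entries different from zero, and its norm is $|V_k|\le CK\sqrt n$. Since $U$ is upper triangular as well, \eqref{resid} yields
\begin{equation}\label{vol}
|G_k-\Omega V_k|\le CK^2n^{-1/2}\varepsilon_{2k},\qquad1\le k\le K .
\end{equation}

\medskip\noindent\emph{Step 4: Stability.} We apply It\^o's formula to $e_k$, using \eqref{ito} and \eqref{wsde}. The covariation of $x$ and $w$ contributes $2\tr(\psi_k(\Lambda)\Omega^\top)$, which vanishes by antisymmetry. Using $2V_k^\top w=e_k+h\,x^\top\psi_k'(\Lambda)x$, we find before $\tau$ that
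\begin{align*}
\dd e_k&=\big(2A_k^\top w+2V_k^\top g-Me_k-F_k\big)\dd z+2(G_k-\Omega V_k)^\top\dd W\\
&=-\Big(M+\frac n{\varepsilon_k}\Big)e_k\,\dd z+2(G_k-\Omega V_k)^\top\dd W,\qquad1\le k\le K,
\end{align*}
with $e_k(z_-)=0$. We apply \eqref{max} to the martingale part stopped at $\tau$. By \eqref{vol} and $\varepsilon_{2k}^2=n^{7/4}\varepsilon_k$, the exponent in \eqref{max} is, in absolute value, at least
\[
c\,\frac{(n/\varepsilon_k)\,\varepsilon_k^2}{K^4n^{-1}\varepsilon_{2k}^2}=c\,\frac{n^{1/4}}{K^4}.
\]
The prefactor is at most $n^K$. Thus $|e_k|$ reaches $\varepsilon_k$ by time $\tau$ with probability at most $n^K\exp(-cn^{1/4}K^{-4})$.

By \eqref{gb} and \eqref{ob}, the drift of $|w|^2$ satisfies
\[
2w^\top(g-Mw)+\|\Omega\|_F^2\le-|w|^2+(C_2^2+1)nK^3 .
\]
Up to $\tau$, we therefore have
\[
|w(z)|^2\le(C_1-1)nK^3+2\int_{z_-}^ze^{-(z-u)}w^\top\Omega\,\dd W .
\]
By \eqref{max} with $\varsigma^2=CnK^8$, the process $|w|^2$ reaches $C_1nK^3$ with probability at most $CT\exp(-cnK^{-2})$. Together with Step~2 and \eqref{Ksmall}, we conclude that
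\begin{equation}\label{tau}
\P(\tau<\infty)\le\exp(-n^{1/5}).
\end{equation}

\medskip\noindent\emph{Step 5: Integration by parts.} Put $q=g+(\tilde\beta-M)w$ on $J\cap[z_-,\tau)$. Set $q=0$ and $\Omega=0$ elsewhere on $[0,z_+]$, and extend $w$ as the solution of
\[
\dd w=(q-\tilde\beta w)\dd z+\Omega\,\dd W,\qquad w(0)=0 .
\]
Then $|w|^2\le C_1nK^3$ everywhere, and $\int_0^{z_+}|q|^2\dd z\le Cn^{3/2}K^3$.

Consider $W^t=\int e^{t\Omega}\dd W+t\int q\,\dd z$, and let $D^t$ be the stochastic exponential of $-t\int(e^{-t\Omega}q)^\top\dd W$ at $z_+$. The matrices $e^{t\Omega}$ are orthogonal. By the theorems of Girsanov and L\'evy, $W^t$ is an $(\mathcal F_z)$-Brownian motion under $D^t\dd\P$. The process $s$ is $\mathcal F_0$-measurable, so it keeps its law and is independent of $W^t$ under this measure.

Let $b^t$ solve \eqref{bridge} with $W^t$ in place of $W$, and let $Y^t$ be computed from $\Lambda^{1/2}b^t+s$. For $f\in C_c^\infty(\R^m)$, the expectation $\E[f(Y^t)D^t]$ does not depend on $t$. Since $q$ and $\Omega$ are bounded, we have
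\[
\frac{b^t(z)-b(z)}t\to w(z),\qquad\frac{D^t-1}t\to-\int_0^{z_+}q^\top\dd W\qquad\text{in }L^2(\P),\text{ as }t\to0 .
\]
Moreover, $f(Y)$ is a smooth, compactly supported function of $\mathbf x$. Differentiation at $t=0$ gives
\begin{equation}\label{ibp}
\E\Big[\sum_{j=1}^m\partial_jf(Y)\Big(\mathbf h_j+\frac{e_1(z_j)}{|x(z_j)|^2}\Big)\Big]=\E\Big[f(Y)\int_0^{z_+}q^\top\dd W\Big].
\end{equation}
On $\{\tau=\infty\}$, we have $|e_1|\le\varepsilon_1\le n^{7/4}(nm)^{-4}$. In any case, $|e_1|/|x|^2\le1+4|w|/|x|$. Lemma~\ref{rep}(iii), \eqref{tau} and Assumption~\ref{a2} imply
\[
\E\frac{|e_1(z_j)|}{|x(z_j)|^2}\le C\frac{\varepsilon_1}n+CK^{3/2}\exp(-n^{1/5}/2)\le\frac{Cn}{(nm)^4}.
\]
Hence \eqref{ibp} yields
\begin{equation}\label{ibp2}
\Big|\E\sum_{j=1}^m\mathbf h_j\partial_jf(Y)\Big|\le Cn^{3/4}K^{3/2}\sup|f|+\frac C{(nm)^3}\max_j\sup|\partial_jf| .
\end{equation}

Now let $f$ be continuous and compactly supported with $|f|\le1$. Put $\eta=(nm)^{-3}$, and let $f_\eta$ be the convolution of $f$ with a product of smooth one-dimensional mollifiers supported in $[-\eta,\eta]$. Then $|f_\eta|\le1$ and $|\partial_jf_\eta|\le C/\eta$. Applying \eqref{ibp2} to the translates of $f_\eta$ and integrating, we obtain
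\[
|\E f_\eta(Y+t\mathbf h)-\E f_\eta(Y)|\le C|t|\,n^{3/4}K^{3/2}.
\]
By \eqref{crude}, replacing $f_\eta$ by $f$ changes each of the two expectations by at most $C/(nm)$. The supremum over $f$ gives the second bound in \eqref{goal}.

\medskip\noindent\emph{Step 6: Conclusion.} In \eqref{llm}, a change of $\sigma^2$ is a translation along $(1,\dots,1)$. A change of $\kappa$ by $t$ is a translation by $t(-y_j)_j$, together with a change of $\gamma$ by $\OO(t)$. The latter moves each $\lambda_k$ by $\OO(t)$. By Girsanov's theorem, the Kullback--Leibler divergence between the two stationary laws of $(u_k)_{k\ge1}$ on $[0,1]$ is at most
\[
Ct^2\sum_k(\lambda_k^{-2}+\lambda_k^{-1})\le Ct^2 .
\]
By Pinsker's inequality, the change of $\gamma$ contributes at most $C|t|$ to the total variation distance. Thus \eqref{goal} implies \eqref{tvbound}.

For small $c$, two parameter values at distance $2c\,r_{n,m}$ give laws with total variation distance at most $1/2$. Every test between them has error probabilities with sum at least $1/2$. This proves \eqref{minimax} and the remaining assertions.\qed

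\subsection{Proof of Theorem~\ref{thm2}}
By \eqref{llm}, $\hat\kappa^{LS}-\kappa=-\sum_jv_jY_j$, where $|v_j|\le C/m$. The weights are antisymmetric about $1/2$, while $\E Y_j$ is symmetric by Lemma~\ref{rep}. Hence the estimator is unbiased. The Gaussian Poincar\'e inequality $\var f(\mathbf x)\le\|\Sigma\|\,\E|\nabla f(\mathbf x)|^2$ and Lemma~\ref{rep}(ii),(iii) give
\[
\var(\hat\kappa^{LS})\le C\Big(1+\frac m{\sqrt n}\Big)\sum_jv_j^2\,\E|x(z_j)|^{-2}\le C\Big(1+\frac m{\sqrt n}\Big)\frac1{nm}.
\]

For the last claim, put $\chi_j=|x(z_j)|^2/\E|x(z_j)|^2$. We have $|\log\chi_j-(\chi_j-1)|\le(\chi_j-1)^2/\chi_j$, and the right-hand side has expectation $\OO(1/n)$ by Lemma~\ref{rep}. Using the symmetry again, we obtain
\[
\hat\kappa^{LS}-\kappa=-S+\OO_\P(1/n),\qquad S=\sum_jv_j(\chi_j-1).
\]
With $v_j'=v_j/\E|x(z_j)|^2$,
\[
\var(S)\ge\var\big(\E[S\mid b]\big)=2\tr(\Lambda^2)\sum_{j,l}v_j'v_l'\,\mathcal G(z_j,z_l)^2 .
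\]
There are at least $cm^2/T$ pairs with $y_j\notin I$ and $|z_j-z_l|\le1$. By \eqref{green}, they contribute at least $c/(n^2T)$ to the sum. A term is negative only if $y_j$ and $y_l$ lie on opposite sides of $1/2$. In that case, $|v_j'v_l'|\le C|z_j-z_l|^2/(m^2n^3)$. By \eqref{green}, the negative terms sum to $\OO(n^{-3}T^{-1})$. Hence $\var(S)\ge cn^{-3/2}$. A centered Gaussian quadratic form satisfies $\E S^4\le15(\E S^2)^2$, and the Paley--Zygmund inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm3}}
For $L<24$, the claim follows from Theorem~\ref{thm2}. Let $L\ge24$, and let $K$ be as in Section~\ref{sec3}. We have $d_0/(4n^6)\le(nm)^{-1}=n^{-L}$, and $d_{l+1}\le2n^3\sqrt{d_l}$ whenever $d_l\le1$. Induction gives
\begin{equation}\label{scales}
d_l\le4n^{6-L/2^l}\le4n^{-6},\qquad0\le l\le\log_2K .
\end{equation}

\medskip\noindent\emph{Step 1: The pilot.} By It\^o's formula and Lemma~\ref{rep}(i), we have for $j\le n$ that
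\[
\big\|\RR(z_{j+1})-\RR(z_j)-2\alpha(z_1)x(z_1)^\top\Lambda^{1/2}\big(W(z_{j+1})-W(z_j)\big)\big\|_2\le Cnd_0 .
\]
Given $\mathcal F_{z_1}$, the leading terms are independent and centered normal with variance $4d_0\alpha(z_1)^2x(z_1)^\top\Lambda x(z_1)$. The relative effect of the remainders on \eqref{pilot} is $\OO_\P(\sqrt{nd_0})$. Both $|x(z_1)|^2$ and $x(z_1)^\top\Lambda x(z_1)$ have variance $\OO(n)$. Lemma~\ref{rep}(iii) thus yields $\tilde\alpha/\alpha(z_1)=1+\OO_\P(n^{-1/2})$.

By this and Theorem~\ref{thm2}, both rounded estimates lie within $\frac34n^{-1/4}$ of their targets with probability tending to one. For each $\vartheta$, at most four pairs of grid values have this property. By a union bound, it suffices to analyze \eqref{est} for one such pair, treated as deterministic. Then
\[
\varrho(z)=\varrho_*e^{-t_*(y-1/2)},\qquad t_*=\kappa-\bar\kappa,\qquad|t_*|\le\tfrac34n^{-1/4},\qquad\varrho_*=1+\OO(n^{-1/4}).
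\]
We use two classical facts on polynomials $P$ of degree at most $K$. Markov's inequality gives $\sup_{[0,4]}|P'|\le K^2\sup_{[0,4]}|P|$. Since $K^2n^{-1/4}\to0$, the extremal growth property of the Chebyshev polynomials gives
\begin{equation}\label{growth}
\sup_{[0,4+Cn^{-1/4}]}|P|\le2\sup_{[0,4]}|P| .
\end{equation}

\medskip\noindent\emph{Step 2: The recovery error.} We have $\dd Q_k=\mathfrak a_k\dd z+\mathfrak b_k^\top\dd W$, with
\[
\mathfrak a_k=2a^\top\Lambda^{-1}\psi_k(\varrho\Lambda)x+\tr\psi_k(\varrho\Lambda)+\varrho'x^\top\psi_k'(\varrho\Lambda)x,\qquad\mathfrak b_k=2\Lambda^{-1/2}\psi_k(\varrho\Lambda)x .
\]
Let $k\le K$, $2\le p\le2K$ and $|z-z'|\le1$. From \eqref{psib}, \eqref{growth}, Gaussian moment bounds and Burkholder's inequality, whose constant is at most $Cp$, we obtain
\begin{equation}\label{mom}
\|\mathfrak a_k(z)\|_p+\big\||\mathfrak b_k(z)|\big\|_p\le CK^3n,\qquad\|Q_k(z)-Q_k(z')\|_p\le CK^4n|z-z'|^{1/2}.
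\end{equation}
Let $k\le2^l$ and $p=2K/2^l$, and let $z$ be the left endpoint of the $i$th block of level $l$. We claim that $\xi=\hat Q^l_{k,i}-Q_k(z)$ is $\mathcal F_{z+d_l}$-measurable and satisfies
\begin{equation}\label{ind}
\|\xi\|_p\le n^2\sqrt{d_l},\qquad\big\|\E[\xi\mid\mathcal F_z]\big\|_p\le n^4d_l .
\end{equation}
Measurability is clear from \eqref{rec}, and $\xi=0$ at level zero. Assume \eqref{ind} at some level $l<\log_2K$. Write $d=d_l$, $N=N_l$ and $d'=Nd$. The choice of $N$ ensures that
\begin{equation}\label{Nrel}
\sqrt d\le n^{-3}d',\qquad N^{-1}\le n^{-6}d' .
\end{equation}

Consider \eqref{rec}, where $k=2^l$. On the $u$th block of level $l$, let $\Delta_u$ and $\Delta_u'$ be the increments of the martingale parts of $Q_k$ and $Q_j$. Let $\xi_u$ and $\xi_u'$ be the errors of $\hat Q^l_{k,u}$ and $\hat Q^l_{j,u}$, minus their conditional means given the start of the block. These four sequences are martingale differences with $L^p$ norms at most $2n^2\sqrt d$. Up to remainders with $L^p$ norm $\OO(n^4d)$, the two factors in \eqref{rec} are
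\[
(\Delta_{u-1}-\xi_{u-1})+\Delta_u+\Delta_{u+1}+\xi_{u+2}\qquad\text{and}\qquad(\Delta_u'-\xi_u')+\xi_{u+1}' .
\]
Since $n^2\sqrt d\le1$ by \eqref{scales}, their product equals
\begin{equation}\label{split}
\Delta_u\Delta_u'+\big(\Delta_{u+1}\xi_{u+1}'-\Delta_u\xi_u'\big)
\end{equation}
plus six products of martingale differences with distinct indices, plus a remainder with $L^{p/2}$ norm $\OO(n^6d^{3/2})$. As $u$ varies, each of the six products forms a martingale difference sequence. The second term in \eqref{split} telescopes. With $\tilde Q=2Q_j+2Q_k-Q_{k+j}-Q_{k-j}$, \eqref{bracket} shows that $\Delta_u\Delta_u'$ differs by a martingale difference from the integral of $4\tilde Q$ over the $u$th block.

Let $z$ now be the left endpoint of the block of level $l+1$. The normalized sum in \eqref{rec} thus equals $\tilde Q(z)+E_1+E_2+E_3$, with the following errors. All norms are taken in $L^{p/2}$, and we use \eqref{mom} and \eqref{Nrel}.
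\begin{itemize}
\item $E_1$ is an average of $\tilde Q(\cdot)-\tilde Q(z)$ over a subinterval of $[z,z+d']$. Its norm is at most $CK^4n\sqrt{d'}$. Its conditional mean given $\mathcal F_z$ has norm at most $CK^3nd'$.
\item $E_2$ collects the martingale differences. Its conditional mean is zero. By Burkholder's inequality, its norm is at most $CKn^4N^{-1/2}\le CKn\sqrt{d'}$.
\item $E_3$ collects the telescoping sum and the remainders. Its norm is at most $C(n^4/N+n^6\sqrt d)\le Cn^3d'\le C\sqrt{d'}$.
\end{itemize}
The estimates carried over from level $l$ add an error of norm at most $5n^2\sqrt{d'/N}$, whose conditional mean has norm at most $5n^4d'/N$. By \eqref{Ksmall}, these bounds imply \eqref{ind} at level $l+1$, for all $n$ above a threshold which does not depend on $l$.

At the last level, \eqref{ind}, \eqref{mom} and \eqref{scales} give
\begin{equation}\label{recov}
\max_{k\le K}\sup_{y\in I}\|\hat Q_k(Ty)-Q_k(Ty)\|_2\le C/n .
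\end{equation}

\medskip\noindent\emph{Step 3: The estimating equation.} For $\omega\in(0,\pi]$, \eqref{phi} gives
\[
\phi'(2+2\cos\omega)=\frac4{K^2}\Big(\frac{\sin(K\omega/4)}{\sin(\omega/2)}\Big)^4\le CK^2\min\{1,(K\omega)^{-4}\}.
\]
By integration, $0\le\phi(2+2\cos\omega)\le C\min\{1,(K\omega)^{-2}\}$. With \eqref{growth} applied to $\phi'$, it follows that
\begin{equation}\label{trphi}
\tr\big(\phi(\varrho_*\Lambda)^2\big)\le Cn/K+Cn(K^2n^{-1/4})^2\le Cn/K .
\end{equation}
Moreover, $\phi'(4)=K^2/4$, and $|\phi''|\le CK^4$ on $[0,4+Cn^{-1/4}]$ by Markov's inequality and \eqref{growth}. For some constant $c_0>0$, therefore,
\begin{equation}\label{edge}
\phi'\ge K^2/8\qquad\text{on }[4-2c_0K^{-2},\,4+Cn^{-1/4}].
\end{equation}

Define $Z(t)$ like $\hat Z(t)$, with $Q_k$ in place of $\hat Q_k$. Up to a constant factor, the $c_k(t,y)$ are Fourier cosine coefficients of a bounded function, so they are bounded. Hence \eqref{recov} implies
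\begin{equation}\label{Zerr}
\sup_{|t|\le n^{-1/4}}|\hat Z(t)-Z(t)|=\OO_\P(K/n).
\end{equation}
With $\varrho_t=\varrho_*e^{(t-t_*)(y-1/2)}$ and $x=x(Ty)$, we have
\[
Z(t)=\int_I\Big(y-\frac12\Big)\,\varrho_t\,x^\top\phi(\varrho_t\Lambda)\,x\,\dd y .
\]
At $t=t_*$, the factor $\varrho_t$ is constant in $y$. By the symmetry in Lemma~\ref{rep}, $\E Z(t_*)=0$ exactly. For a Riemann sum with $N$ equidistant points, the Poincar\'e inequality and Lemma~\ref{rep} bound the variance by $C(1+N/T)N^{-1}\tr(\phi(\varrho_*\Lambda)^2)$. Letting $N\to\infty$ and using \eqref{trphi}, we obtain
\begin{equation}\label{Zvar}
Z(t_*)=\OO_\P\big(n^{1/4}K^{-1/2}\big).
\end{equation}

Let $\Pi$ be the spectral projection of $\Lambda$ for the interval $[4-c_0K^{-2},4]$. Its rank is of order $n/K$. Both $\phi$ and $\phi'$ are non-negative on $[0,\infty)$, so \eqref{edge} gives
\[
\inf_{|t|\le n^{-1/4}}Z'(t)\ge cK^2\int_I\Big(y-\frac12\Big)^2|\Pi x(Ty)|^2\dd y .
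\]
By Lemma~\ref{rep}(i), the integral has expectation at least $cn/K$ and variance at most $Cn/K$. With probability tending to one, we thus have $Z'\ge cnK$ on $[-n^{-1/4},n^{-1/4}]$. On this event, the minimizer $\hat t$ in \eqref{est} satisfies
\[
cnK\,|\hat t-t_*|\le|Z(\hat t)-Z(t_*)|\le2|Z(t_*)|+2\sup_{|t|\le n^{-1/4}}|\hat Z(t)-Z(t)| .
\]
By \eqref{Zerr} and \eqref{Zvar}, $\hat\kappa^*-\kappa=\hat t-t_*=\OO_\P(n^{-3/4}K^{-3/2})$, uniformly on $\Theta$. Since $K\ge L/24$, the proof is complete.\qed

\begin{thebibliography}{99}
\bibitem[Altmeyer et~al.(2024)]{ATW}
Altmeyer, R., Tiepner, A. and Wahl, M. (2024). Optimal parameter estimation for linear SPDEs from multiple measurements. \emph{Ann. Statist.} 52. arXiv:2211.02496.

\bibitem[Bibinger and Bossert(2022)]{BB}
Bibinger, M. and Bossert, P. (2022). Efficient parameter estimation for parabolic SPDEs based on a log-linear model for realized volatilities. arXiv:2207.00357.

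\bibitem[Bibinger and Trabs(2020)]{BT}
Bibinger, M. and Trabs, M. (2020). Volatility estimation for stochastic PDEs using high-frequency observations. \emph{Stochastic Process. Appl.} 130, 3005--3052.

\bibitem[Bismut(1981)]{Bismut}
Bismut, J.-M. (1981). Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions. \emph{Z. Wahrsch. Verw. Gebiete} 56, 469--505.

\bibitem[Bossert(2023)]{Bossert}
Bossert, P. (2023). Parameter estimation for second-order SPDEs in multiple space dimensions. arXiv:2310.17828.

\bibitem[Chong(2020)]{Chong}
Chong, C. (2020). High-frequency analysis of parabolic stochastic PDEs. \emph{Ann. Statist.} 48, 1143--1167.

\bibitem[Chong and Todorov(2023)]{CT}
Chong, C.~H. and Todorov, V. (2023). Volatility of volatility and leverage effect from options. arXiv:2305.04137.

\bibitem[Cialenco and Huang(2020)]{CH}
Cialenco, I. and Huang, Y. (2020). A note on parameter estimation for discretely sampled SPDEs. \emph{Stoch. Dyn.} 20, 2050016.

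\bibitem[Cruzeiro and Malliavin(1996)]{CM}
Cruzeiro, A.-B. and Malliavin, P. (1996). Renormalized differential geometry on path space: structural equation, curvature. \emph{J. Funct. Anal.} 139, 119--181.

\bibitem[Driver(1992)]{Driver}
Driver, B.~K. (1992). A Cameron--Martin type quasi-invariance theorem for Brownian motion on a compact Riemannian manifold. \emph{J. Funct. Anal.} 110, 272--376.

\bibitem[Hairer and Mattingly(2006)]{HM}
Hairer, M. and Mattingly, J.~C. (2006). Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \emph{Ann. of Math.} 164, 993--1032.

\bibitem[Hildebrandt and Trabs(2021)]{HT}
Hildebrandt, F. and Trabs, M. (2021). Parameter estimation for SPDEs based on discrete observations in time and space. \emph{Electron. J. Stat.} 15, 2716--2776. Numbering as in arXiv:1910.01004.

\bibitem[Pasemann and Rei{\ss}(2025)]{PR}
Pasemann, G. and Rei{\ss}, M. (2025). Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

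\bibitem[Rudelson and Vershynin(2013)]{RV}
Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.

\bibitem[Tonaki et~al.(2022)]{TKU}
Tonaki, Y., Kaino, Y. and Uchida, M. (2022). Parameter estimation for linear parabolic SPDEs in two space dimensions based on high frequency data. arXiv:2201.09036.

\bibitem[Vetter(2015)]{Vetter}
Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. \emph{Bernoulli} 21, 2393--2418.

\bibitem[Yor(1979)]{Yor}
Yor, M. (1979). Les filtrations de certaines martingales du mouvement brownien dans $\R^n$. \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math. 721. Springer.

\bibitem[Zhou(1996)]{Zhou}
Zhou, B. (1996). High-frequency data and volatility in foreign-exchange rates. \emph{J. Bus. Econom. Statist.} 14, 45--52.
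\end{thebibliography}

\end{document}
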